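# Learning in Stochastic Games with Stage Potentials and Arbitrary Dynamics: Polynomial with Concavity, Exponential without

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that learn Nash equilibria of stochastic games in time polynomial in the number of agents typically need a potential for the value functions, or restrictions on how actions move the state. We ask what can be learned when only the *stage games* have structure. If they have concave potentials, or more generally are monotone, we give a polynomial-time approximation scheme for arbitrary Lipschitz dynamics. For fixed accuracy, discount factor and individual action set, it learns a Markov Nash equilibrium from a simulator in time polynomial in the numbers of agents and states. We then show that concavity cannot be dropped. For state-transitive stochastic potential games with $N$ agents and only three states, every algorithm needs $2^{\Omega(N^{1/5})}$ simulator calls to reach a fixed constant accuracy.

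## 1 Introduction

Firms harvesting a common resource and users sharing a network affect one another in two ways. They compete within each period, and together they change the state in which the next period is played. The first interaction is often a potential game with a concave potential. The second may involve thresholds, votes or failures that a single agent can trigger.

Mguni et al. (2021) asked whether structure in the stage games alone lets many agents learn a Nash equilibrium (NE) of a stochastic game (SG) in polynomial time. They introduced continuous stochastic potential games (c-SPGs) and proposed solving a dual Markov decision process (MDP) whose reward is the potential. That reduction is false in general (Fardno & Zahedi, 2024), but its failure leaves the question open.

In this paper we answer the question in both directions. Let $N$ be the number of agents and $S$ the number of states.

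**i)** With concave stage potentials, a Markov $\epsilon$-NE can be learned in time $N^{c}S^{C}$ (Theorem 1). Here $c$ is an absolute constant, and $C$ is independent of $N$ and $S$. The dynamics may depend on the joint action in any Lipschitz way, and every agent may have an effect of order one.

**ii)** With general stage potentials, $2^{\Omega(N^{1/5})}$ simulator calls are necessary at constant $\epsilon$, even with three states (Theorem 2).

The algorithm rests on the fact that the next state carries at most $\log S$ nats of information. Under slight noise, only $O(\log S)$ agents can therefore be *pivotal* for it at once. Which agents these are depends on the strategies played, so there appear to be $N^{O(\log S)}$ possibilities. We show that only $S^{O(1)}$ pivotal sets occur near any given profile, and that concavity keeps the search near one profile. A randomly started homotopy path then has polynomial expected length.

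Sec. 2 reviews related work and Sec. 3 gives the model. Sec. 4 develops the planner and Sec. 5 turns it into a learning algorithm. Sec. 6 gives the lower bound. Proofs are in the Appendix.

## 2 Related Work

Markov potential games admit algorithms polynomial in $N$ (Leonardos et al., 2022; Zhang et al., 2021; Song et al., 2022), but they assume a potential for the value functions. Markov $\alpha$-potential games (Guo et al., 2023) relax this at the price of an error governed by $\alpha$, which stage potentials alone do not make small.

Results that start from the stage games restrict the dynamics. Stage potentials have been treated under additive transitions (Potters et al., 2009; RPMG, 2023). Zero-sum polymatrix stage games have been treated when one agent controls each state (Kalogiannis & Panageas, 2023), and for mixtures of such kernels (Park et al., 2023). These polymatrix games are monotone, so at fixed accuracy Theorem 1 removes the restriction on their dynamics. Static schemes for many agents assume small individual influence (Kearns & Mansour, 2002) or anonymity (Daskalakis & Papadimitriou, 2007). We assume neither.

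Our proofs use several known ideas:

- That noise leaves few agents pivotal goes back to Fudenberg et al. (1998) and Al-Najjar & Smorodinsky (2000). Lemma 2 uses the mutual-information argument of Sugaya & Wolitzky (2026).
- Proposition 1 combines reverse hypercontractivity (Mossel et al., 2013) with a change of measure, as Liu et al. (2020) do in information theory.
- Simplicial path following is due to Scarf (1967) and Eaves (1972). Averaging over a random start is familiar from polynomial systems (Beltrán & Pardo, 2009).

For general $N$-player games, constant accuracy needs exponentially many queries (Babichenko, 2016; Chen et al., 2017; Rubinstein, 2016). In our lower bound the incentives come, up to a small error, from one common potential plus or minus one bounded function. Two-team zero-sum games are PPAD-hard at inverse-polynomial accuracy (Anagnostides et al., 2026), whereas our bound is unconditional and holds at constant accuracy. Its vector field adapts the construction of Hirsch et al. (1989).

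## 3 Continuous Stochastic Potential Games

**Continuous stochastic games.** There are $N$ agents and a set $\mathcal S$ of $S\ge2$ states. Each agent acts in a fixed full-dimensional polytope $\mathcal A$ inside the unit ball of $\mathbb R^q$. A joint action $a$ at state $s$ gives mean rewards $R_i(s,a)\in[0,1]$ and a next state with law $P(\cdot|s,a)$. Agent $i$ maximises $(1-\gamma)\mathbb E\sum_t\gamma^tR_i(s_t,a_t)$.

We assume that $R_i$ and $P$ are continuous in $a$ and that, for some $L\ge1$:

- $R_i$ is continuously differentiable in $a_i$, with $|\nabla_iR_i|\le L$;
- $P(\cdot|s,a)$ is $L$-Lipschitz in each $a_i$, in total variation (TV).

A *simulator* takes $(s,a)$ and returns a next state and rewards in $[0,1]$ with means $R_i(s,a)$. Running time counts simulator calls, real arithmetic, evaluations of fixed functions and draws from fixed distributions. The letter $C$ denotes constants depending only on $\mathcal A,L,\gamma$ and the accuracy $\epsilon\in(0,1)$.

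**Definition 1** (Mguni et al., 2021). An SG is a *c-SPG* with potential $\phi$ if $R_i(s,a)-\phi(s,a)$ is independent of $a_i$ for each $i$. It is *state transitive* if these differences are also independent of $s$.

**Definition 2.** The stage games are *monotone* if, for all $s,a,a'$,
$$\sum_i\langle\nabla_iR_i(s,a)-\nabla_iR_i(s,a'),\,a_i-a_i'\rangle\le0.\tag{1}$$

A c-SPG with concave $\phi(s,\cdot)$ satisfies (1). Examples are Cournot competition with linear demand and convex costs, and splittable routing with nondecreasing affine latencies. Mixed extensions of zero-sum polymatrix games also satisfy (1).

**Definition 3.** A *Markov profile* gives each agent an independently randomised action for each date and state. It is a *Markov $\epsilon$-NE* if, from every initial state, no agent gains more than $\epsilon$ by any deviation. If it is also independent of the date, it is a *stationary $\epsilon$-Markov perfect equilibrium* ($\epsilon$-MPE).

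### 3.1 Link to the Dual MDP and Discussion

The following example shows why maximising the discounted potential does not suffice. Agents $0,1,2$ act in $[0,1]$. There is an initial state $\circ$ and two absorbing states $\pm$. Put
$$\phi(\circ,a)=0,\qquad\phi(+,a)=a_0-1,\qquad\phi(-,a)=-a_0.\tag{2}$$
Up to rescaling, let $R_0=\phi$, $R_1=\phi-a_0$ and $R_2=\phi+a_0$. From $\circ$ the game moves to $+$ with probability $(a_1-a_2)^2$, and otherwise to $-$.

This c-SPG is state transitive and has a linear potential. In any MPE, agent $0$ plays $1$ at $+$ and $0$ at $-$. So at $\circ$, agent $1$ minimises $(a_1-a_2)^2$ while agent $2$ maximises it, and no pure MPE exists. Thus even concave stage potentials allow pivotal agents to be in direct conflict.

## 4 Planning with Monotone Stage Games

Fix a state $s$, which we omit from the notation, and continuation values $V_i:\mathcal S\to[0,1]$. We seek an approximate NE of the one-step game
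$$Q_i(a)=(1-\gamma)R_i(a)+\gamma\sum_{s'}P(s'|a)V_i(s').$$
A distribution in place of an action denotes an expectation.

**Policies.** Put $\eta=(1-\gamma)\epsilon/(25L)$. Let $\mathcal B\subset\mathcal A$ be an $\eta$-net of size $m\ge2$, and put $n=\lceil m/\eta\rceil$ and $\delta=\eta/(4nq)$.

Let $Z$ have a smooth density with compact support in the interior of $\mathcal A$. Write $\kappa(b)$ for the law of $(1-\eta)b+\eta Z$. Let $u$ be the uniform law on $\mathcal A$. The *tremble* $\mathsf T$ is the kernel that independently replaces each agent's action, with probability $\eta$, by a draw from $u$.

Agent $i$ has a parameter $y_i=(y_{i1},\dots,y_{in})\in\mathcal A^n$ and plays
$$x_i(y_i)=\lambda_i(y_i)\mathsf T^3,\qquad\lambda_i(y_i)=\frac1n\sum_{l=1}^n\kappa(y_{il}).$$
Write $x(y)$ and $\lambda(y)$ for the product laws. For $r=1,2,3$, the density of $\lambda_i(y_i)\mathsf T^r$ with respect to $u$ lies in $[\eta,C]$ and is $C$-Lipschitz in $y_i$. Bounding relative entropy by $\chi^2$ in each factor gives
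$$\mathrm{KL}\big(\lambda(y)\mathsf T^r\,\|\,\lambda(y')\mathsf T^r\big)\le C\|y-y'\|^2.\tag{3}$$
Unmarked norms are Euclidean. By Pinsker's inequality, the expectation under $x(y)$ of any $[0,1]$-valued function is $C$-Lipschitz in $y$, uniformly in $N$.

**The response to a force.** Let $U_i(y)=R_i(x(y))$ and $G=(\nabla_{y_i}U_i)_i$.

**Lemma 1.** For every $w\in\mathbb R^{Nnq}$ there is a unique $y=y(w)\in\mathcal A^{Nn}$ such that
$$\langle G(y)-\delta y+w,\;y'-y\rangle\le0\qquad\text{for all }y'\in\mathcal A^{Nn}.\tag{4}$$
The map $w\mapsto y(w)$ is $(1/\delta)$-Lipschitz.

In a c-SPG, $y(w)$ maximises the regularised expected potential plus the linear term $\langle w,y\rangle$.

**Pivotal agents.** For a product law $x$, the *influence* of agent $i$ is
$$I_i(x)=\max_{b,b'\in\mathcal B}\mathrm{TV}\big(P(\cdot|\kappa(b),x_{-i}),\,P(\cdot|\kappa(b'),x_{-i})\big).$$
The *pivotal set* at $y$ is $\mathcal J(y)=\{i:I_i(x(y))>\eta\}$.

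**Lemma 2.** If $x_i\ge\eta u$ for all $i$, then $\sum_iI_i(x)^2\le C\log S$. In particular, $|\mathcal J(y)|\le C\log S$.

Our first main step bounds the number of pivotal sets independently of $N$.

**Proposition 1.** As $y$ ranges over any ball of radius $R$, the set $\mathcal J(y)$ takes at most $\exp(C(\log S+R^2))$ values.

**A sparse fixed-point problem.** We give each agent a smoothed best response $b_i(y)\in\mathcal A^n$. Let $\theta_i$ be the distribution on $\mathcal B$ with
$$\theta_i(b)\propto\exp\big(\eta^{-1}Q_i(b,x_{-i}(y))\log m\big).$$
Order $\mathcal B$, and form the step function on $[0,1)$ that takes each value $b$ in turn, on an interval of length $\theta_i(b)$. Let $b_{il}(y)$ be its average over $[(l-1)/n,l/n)$.

Let $t_i(y)$ be $I_i(x(y))/\eta-2$, clipped to $[0,1]$. Define
$$\Psi_i(w)=2\eta^{-2}\,t_i(y)\,\big(b_i(y)-y_i\big),\qquad y=y(w).\tag{5}$$
This force acts only on pivotal agents, and pulls them towards their best responses.

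**Proposition 2.** If $\|w-\Psi(w)\|_\infty\le\delta$, then $x(y(w))$ is an $18L\eta$-NE of the one-step game.

Enumerating the strategies of the pivotal agents is too slow, even with the small-support theorem of Babichenko et al. (2017). We follow a path instead.

**Proposition 3.** Fix $B\ge1$, $r>0$ and $\delta\in(0,1)$. Let $\Psi:\mathbb R^d\to[-B,B]^d$ have $B$-Lipschitz coordinates. Suppose that for some $k\ge1$ there is a Borel assignment $w\mapsto J(w)\subset\{1,\dots,d\}$ such that:

**(a)** $|J(w)|\le k$, and for $j\notin J(w)$ the coordinate $\Psi_j$ vanishes within distance $r$ of $w$;

**(b)** on any ball of radius $R$, the set $J(w)$ takes at most $\exp(B(k+R^2))$ values.

Suppose that $\Psi$ can be evaluated on $[-B-2,B+2]^d$, with error and failure probability at most $\alpha$, in time $\tau\cdot\mathrm{poly}(d/\alpha)$. Then a point of this box with $\|w-\Psi(w)\|_\infty\le\delta$ can be found with probability $1-\beta$ in time $\tau\cdot\mathrm{poly}(d/\beta)\,e^{O(k)}$. The constant in $O(k)$ depends on $B,r,\delta$; the degree of the polynomial does not.

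## 5 Learning with Monotone Stage Games

### 5.1 Learning the Response

The potential never has to be estimated. At step $t$, the agents sample $a\sim x(y^t)$, and each uses her own observed reward $r_i$ in the update
$$y_i^{t+1}=\mathrm{Proj}_{\mathcal A^n}\Big[y_i^t+\frac1{\delta t}\big(r_i\nabla_{y_i}\log x_i(y_i^t)(a_i)-\delta y_i^t+w_i\big)\Big].\tag{6}$$
Here $x_i(y_i)(\cdot)$ is the density with respect to $u$.

**Lemma 3.** If $\|w\|_\infty\le C$, then $\mathbb E\|y^t-y(w)\|^2\le CN/t$.

### 5.2 The Algorithm and Its Analysis

> **Algorithm 1.** Set $H=\lceil\log(1/\eta)/(1-\gamma)\rceil$ and $\hat V_H=0$. For $h=H-1,\dots,0$ and each state $s$:
>
> 1. Apply Proposition 3 to (5), with continuation $\hat V_{h+1}$. Evaluate $\Psi$ by running (6) and then estimating influences and payoffs by sampling.
> 2. At the resulting $w$, run (6) to get $\hat y\approx y(w)$, and set $\pi_h(s)=x(\hat y)$.
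> 3. Set $\hat V_h(s)$ to a sample average of the one-step payoffs under $\pi_h(s)$.
>
> From date $H$ on, play a fixed action.

**Theorem 1.** There is an absolute constant $c$ such that the following hold for every SG with monotone stage games, each with probability at least $2/3$.

**(i)** Algorithm 1 returns a Markov $\epsilon$-NE in time $N^cS^C$.

**(ii)** A stationary $\epsilon$-MPE can be learned in time $N^cS^{CS}$.

**Corollary 1.** Suppose instead that $\mathcal S\subset[0,1]^p$ is compact, and that $R_i$ and $P$ (in TV) are $L$-Lipschitz in $s$. With monotone stage games, a stationary $\epsilon$-MPE can be learned in time $CN^c$, where $C$ now also depends on $p$.

Two features of Theorem 1 are forced by known results.

First, part (ii) cannot be made polynomial in $S$ unless PPAD has randomised polynomial-time algorithms. Stationary equilibria of turn-based games are PPAD-hard at constant accuracy and discount (Daskalakis et al., 2023), and their stage games have linear potentials.

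Second, the running time cannot be polynomial in $1/\epsilon$ as well. Given a binary-action game with payoffs $u_i\in[0,1]$, move with probability $u_i(a)/N$ to an absorbing state that rewards only agent $i$, and otherwise to one that rewards nobody. All stage games are constant, and the query bound of Rubinstein (2016) applies at $\epsilon=\Theta(1/N)$.

## 6 Learning without Concavity

**Theorem 2.** For every $\gamma\in(0,1)$ there is $\epsilon>0$ with the following property. Any algorithm that finds a Markov $\epsilon$-NE with probability $2/3$ in all state-transitive c-SPGs with $N$ agents, three states, $\mathcal A=[0,1]$ and $L=1$ needs $2^{\Omega(N^{1/5})}$ simulator calls.

The bound applies in particular to stationary $\epsilon$-MPE. Each reward in the construction is linear in the agent's own action, so concavity in individual actions does not suffice for Theorem 1.

By Lemma 2, only a constant number of agents can be pivotal at once under noise. The construction arranges the agents in long chains, and the potential favours patterns $1\cdots10\cdots0$ along each chain. The transition reads the parity of the boundary position. This makes the agent at the boundary pivotal, and when she switches, her neighbour becomes pivotal. A bounded incentive can thus drive the population along an exponentially long hidden path.

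## 7 Conclusion

Concave stage potentials make approximate Nash equilibria learnable in polynomial time under arbitrary Lipschitz dynamics. General stage potentials do not, even with state transitivity and three states.

The positive result has limits. The exponent $C$ is large. The path is followed by a coordinator with access to a simulator. A state that records every agent's position makes $S$ exponential in $N$. Whether a fully decentralised method achieves the same guarantee remains open.

---

# Appendix

## A Auxiliary Results

The following is a case of the inequality of Mossel et al. (2013). We include a proof for general probability spaces.

**Lemma A.** Let $\nu=\bigotimes_j\nu_j$, let $c\in(0,1)$, and put $\mathsf S=\bigotimes_j\mathsf S_j$ with $\mathsf S_j=(1-c)\mathrm{Id}+c\,\mathbb E_{\nu_j}$. For measurable $f$ with values in $[0,1]$,
$$\mathbb E_\nu\log\mathsf Sf\ \ge\ c^{-1}\log\mathbb E_\nu f^c\ \ge\ c^{-1}\log\mathbb E_\nu f.$$

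*Proof.* The second inequality follows from $f^c\ge f$. The first is homogeneous, and by taking limits it suffices to prove it for bounded $f$ that is bounded away from zero.

For one factor, normalise $\mathbb Ef=1$. Put $D=(1-c)v+c$ and
$$\psi(v)=\log D-(v^c-1)/c+c(v-1),\qquad\psi'(v)=(1-c)/D+c-v^{c-1}.$$
For $v\ge1$, the weighted AM–GM inequality gives $(1-c)/D+c\ge(1-c)/v+c\ge v^{c-1}$. For $v\le1$ it gives $(1-c)/D+c\le1/D\le v^{c-1}$. Hence $\psi\ge\psi(1)=0$, and
$$\mathbb E\log\mathsf Sf\ge(\mathbb Ef^c-1)/c\ge c^{-1}\log\mathbb Ef^c.$$

For several factors write $\mathsf S=\mathsf S_1\mathsf S'$. The one-factor case and the concavity of $\|\cdot\|_{L^c}$ on nonnegative functions give
$$\mathbb E\log\mathsf Sf\ge\mathbb E\log\|\mathsf S'f\|_{L^c(\nu_1)}\ge\mathbb E\log\mathsf S'\|f\|_{L^c(\nu_1)}.$$
Induction completes the proof. ∎

## B Proofs of the Upper Bounds

**Proof of Lemma 1.** Generate $a\sim x(y)$ and $a'\sim x(y')$ from the same randomness. If agent $i$ trembles, then $a_i=a_i'$. Otherwise $a_i-a_i'=(1-\eta)(y_{il}-y_{il}')$, where $l$ is her sampled index. Differentiating under the expectation and using (1),
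$$\langle G(y)-G(y'),y-y'\rangle=\mathbb E\sum_i\langle\nabla_iR_i(a)-\nabla_iR_i(a'),a_i-a_i'\rangle\le0.\tag{7}$$
Since $G$ is continuous on a compact convex set, (4) has a solution. Adding (4) for solutions $y,y'$ at $w,w'$ gives $\delta\|y-y'\|^2\le\langle w-w',y-y'\rangle$. This proves uniqueness and the Lipschitz bound. ∎

**Proof of Lemma 2.** Draw $a\sim x$ and $s'\sim P(\cdot|a)$. The actions are independent, so their mutual informations with $s'$ satisfy
$$\sum_i\mathrm{MI}(a_i;s')\le\mathrm{MI}(a;s')\le\log S.$$
Since $\kappa(b)\le Cu\le C\eta^{-1}x_i$, convexity of TV and Pinsker's inequality give
$$\mathrm{TV}\big(P(\cdot|\kappa(b),x_{-i}),P(\cdot|x)\big)\le C\,\mathbb E_{a_i\sim x_i}\mathrm{TV}\big(P(\cdot|a_i,x_{-i}),P(\cdot|x)\big)\le C\sqrt{\mathrm{MI}(a_i;s')}.$$
Apply the triangle inequality, square and sum. ∎

**Proof of Proposition 1.** For $a\in\mathcal A^N$ put $f_i(a)=I_i(\mathsf T(a,\cdot))^2$ and $g_i=\mathsf Tf_i$. These functions do not depend on $y$. Lemma 2 gives $\sum_ig_i\le C\log S$ pointwise, so
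$$\sum_{J\subset\{1,\dots,N\}}\ \prod_{i\in J}g_i=\prod_i(1+g_i)\le e^{C\log S}.\tag{8}$$
We show that every pivotal set makes a substantial contribution to this sum.

Fix $y$ and $i\in\mathcal J(y)$. Put $\mu=\lambda(y)\mathsf T$ and $\nu=\mu\mathsf T$, so that $x(y)=\nu\mathsf T$. Influence is convex in the law of $a_{-i}$, so
$$\mathbb E_\nu f_i\ge I_i(x(y))^2>\eta^2.$$

Each $\nu_j$ has density at most $C$. Hence $\mathsf T(a_j,\cdot)\ge\eta u\ge c\nu_j$ for some $c\in(0,1)$ with $1/c\le C$. It follows that $\mathsf K_j=(\mathsf T-c\nu_j)/(1-c)$ is a Markov kernel with $\mu_j\mathsf K_j=\nu_j$. With $\mathsf K=\bigotimes_j\mathsf K_j$ and $\mathsf S$ as in Lemma A, we have $\mathsf T=\mathsf K\mathsf S$. Jensen's inequality and Lemma A give
$$\mathbb E_\mu\log g_i\ge\mathbb E_\nu\log\mathsf Sf_i\ge c^{-1}\log\eta^2\ge-C.$$

Fix a parameter $y^\circ$ in the ball, and put $\mu^\circ=\lambda(y^\circ)\mathsf T$. By a change of measure, Jensen's inequality, (3) and Lemma 2,
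$$\log\mathbb E_{\mu^\circ}\prod_{i\in\mathcal J(y)}g_i\ \ge\sum_{i\in\mathcal J(y)}\mathbb E_\mu\log g_i-\mathrm{KL}(\mu\|\mu^\circ)\ \ge\ -C(\log S+R^2).$$
Summing over the distinct pivotal sets and comparing with (8) proves the claim. ∎

**Proof of Proposition 2.** Put $y=y(w)$, $x=x(y)$ and $Q_i^*=\max_{a_i}Q_i(a_i,x_{-i})$. The function $Q_i$ takes values in $[0,1]$ and is $L$-Lipschitz in $a_i$. Relative to $Q_i^*$, the strategy $x_i(b_i)$ loses at most:

- $L\eta$ from restricting to the net;
- $\eta$ from using $\theta_i$ instead of a maximiser;
- $m/n\le\eta$ from the subintervals containing a jump of the step function;
- $2L\eta$ from $\kappa$, and $3\eta$ from the trembles.

Therefore
$$Q_i(x_i(b_i),x_{-i})\ge Q_i^*-8L\eta.\tag{9}$$

By (7), $U_i$ is concave in $y_i$. Take $y'=(b_i,y_{-i})$ in (4) and use $\|w-\Psi(w)\|_\infty\le\delta$ to get
$$U_i(b_i,y_{-i})-U_i(y)+2\eta^{-2}t_i\|b_i-y_i\|^2\le4nq\delta=\eta.\tag{10}$$

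If $t_i=1$, then (10) gives $\|b_i-y_i\|\le\eta$. So $x_i(y_i)$ loses at most $L\eta$ relative to $x_i(b_i)$.

If $t_i<1$, then $I_i(x)<3\eta$. Every action is within $3\eta$ of all points in the support of some $\kappa(b)$ with $b\in\mathcal B$. So agent $i$ can change the law of the next state by at most $3\eta+6L\eta$ in TV. By (10), her loss in stage reward relative to $x_i(b_i)$ is at most $\eta$. Her total loss relative to $x_i(b_i)$ is thus at most $10L\eta$.

In both cases (9) gives $Q_i(x)\ge Q_i^*-18L\eta$. ∎

**Proof of Proposition 3.**

*Step 1: a piecewise-linear homotopy.* Put $\sigma=\min(r,\delta/B)/(4\sqrt d)$, and let $\bar\Psi(w)$ be the average of $\Psi$ over $w+[-\sigma,\sigma]^d$. Then $\|\bar\Psi-\Psi\|_\infty\le\delta/4$ and $\|\nabla\bar\Psi_j\|\le B$. Each partial derivative of $\bar\Psi_j$ is $(B/\sigma)$-Lipschitz in each variable. For $j\notin J(w)$, the function $\bar\Psi_j$ vanishes within distance $r/2$ of $w$.

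Give $\mathbb R^d\times[0,1]$ the Freudenthal triangulation with grid step $h$, where $1/h$ is an integer. Each simplex has $d+2$ vertices, joined in sequence by one step of length $h$ in each coordinate direction. Its altitudes are at least $h/\sqrt2$.

Suppose for now that we have a fixed table $\hat\Psi$ of estimates of $\bar\Psi$ at the grid points, with coordinate errors at most $h^2$. Let $g(w,t)$ interpolate the vertex values $t\hat\Psi(w)$ linearly on each simplex. Put $\mathcal H(w,t)=w-g(w,t)$, so that $\mathcal H(w,0)=w$.

On a simplex, each partial derivative of $g_j$ is a difference quotient along an edge. Hence $\nabla g_j$ differs by $O(d^2h)$ in norm from the gradient of $t\bar\Psi_j(w)$ at any point of that simplex. Take $h=\Theta(d^{-3})$ with a sufficiently small constant. Then on any simplex containing $(w,t)$:

1. $\|\nabla g_j\|\le2B+1$ for $j\in J(w)$, and $\|\nabla g_j\|\le1/d$ otherwise;
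2. $|g_j(w,t)-t\bar\Psi_j(w)|\le\delta/(4d)$;
3. each $\mathcal H_j$ varies by at most $\delta/(4d)$.

*Step 2: the algorithm.* Draw $\xi$ uniformly from $X=[-\delta/2,\delta/2]^d$. Almost surely, $\xi$ avoids the image of every face whose image has zero $d$-volume. Then $\mathcal H^{-1}(\xi)$ meets each simplex either not at all or in a segment joining the relative interiors of two facets.

The set $\mathcal H^{-1}(\xi)$ is bounded, and $(\xi,0)$ is its only point with $t=0$. So the polygonal path starting there ends at some $(w,1)$. Following it costs one new vertex and one linear system per simplex. At its end,
$$\|w-\Psi(w)\|_\infty\le\delta/2+\delta/4+\delta/4=\delta.$$

*Step 3: the chance of visiting a simplex.* By item 1 and Hadamard's inequality, the linear part of $\mathcal H$ on a simplex $\Sigma$ expands $d$-volumes by at most
$$\prod_j(1+\|\nabla g_j\|)\le e\,(2B+2)^k.$$
The images of the $d+2$ facets cover $\mathcal H(\Sigma)$. Each facet has $d$-volume at most $\sqrt2(d+1)\mathrm{vol}(\Sigma)/h$. Therefore
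$$\Pr[\xi\in\mathcal H(\Sigma)]\le\mathrm{poly}(d)\,e^{O(k)}\,\mathrm{vol}(\Sigma)/\delta^d.\tag{11}$$

*Step 4: the volume that can be visited.* Put $\delta'=(1+1/d)\delta/2$. By items 2 and 3, every simplex whose image meets $X$ lies in $\Omega\times[0,1]$, where
$$\Omega=\{w:\ \|w\|_\infty\le B+1,\ \ |w_j|\le\delta'\text{ for all }j\notin J(w)\}.$$
Put $X'=[-\delta',\delta']^d$ and $\Omega_J=\{w\in\Omega:J(w)=J\}$. Let $X_J$ consist of the points of $X'$ that agree outside $J$ with some point of $\Omega_J$. By Fubini's theorem,
$$\mathrm{vol}(\Omega_J)\le((B+1)/\delta')^k\,\mathrm{vol}(X_J).$$
A point of $X_J$ is within $(B+2)\sqrt k$ of some $w$ with $J(w)=J$. By (b), each point of $X'$ therefore belongs to at most $e^{O(k)}$ of the sets $X_J$. Since $\mathrm{vol}(X')\le e\,\delta^d$, we obtain $\mathrm{vol}(\Omega)\le e^{O(k)}\delta^d$.

Summing (11), the expected number of simplices visited is at most $\Lambda=\mathrm{poly}(d)e^{O(k)}$. We stop after $2\Lambda/\beta$ steps, which fails with probability at most $\beta/2$.

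*Step 5: random estimates.* Compute each table entry when it is first needed, by averaging evaluations of $\Psi$ at random points of the averaging cube, and store it. For the analysis, draw all entries in advance, independently of $\xi$, and replace inaccurate entries by exact values. Steps 1–4 apply to this repaired table.

The actual run agrees with the repaired run until it reads an inaccurate entry. It reads $O(d+\Lambda/\beta)$ entries. At a cost of $\tau\cdot\mathrm{poly}(d\Lambda/\beta)$ per entry, the probability of reading an inaccurate one is at most $\beta/2$. ∎

**Proof of Lemma 3.** The vector $r_i\nabla_{y_i}\log x_i(y_i)(a_i)$ has mean $G_i(y)$ and norm at most $C$. Put $e_t=\mathbb E\|y^t-y(w)\|^2$. Nonexpansiveness of the projection, (4) and (7) give
$$e_{t+1}\le(1-2/t)e_t+CN/t^2.$$
Since $e_1,e_2\le CN$, induction gives the result. ∎

**Proof of Theorem 1.** *(i)* We check the hypotheses of Proposition 3 for (5), with $d=Nnq$.

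By (3), the quantities $I_i(x(y))$ and $Q_i(b,x_{-i}(y))$ are $C$-Lipschitz in $y$. So are $t_i$ and $b_i$. By Lemma 1, each coordinate of $\Psi$ is bounded by $C$ and $C$-Lipschitz in $w$.

Let $J(w)$ be the coordinates of the agents in $\mathcal J(y(w))$. Any other agent has influence at most $\eta$ at $w$. Her influence stays at most $2\eta$, and hence $t_i=0$, on a ball of radius $1/C$. Lemma 2 now gives (a) with $k=C\log S$. Lemma 1 and Proposition 1 give (b).

To evaluate $\Psi$, approximate $y(w)$ using Lemma 3 and Markov's inequality. Then estimate the $Nm$ payoffs $Q_i(b,x_{-i})$ and the $Nm$ distributions $P(\cdot|\kappa(b),x_{-i})$ by sampling. Error and failure probability $\alpha$ cost time $C\,\mathrm{poly}(NS/\alpha)$, of absolute degree.

Thus each of the $SH$ iterations takes time $N^cS^C$, with failure probability at most $1/(3SH)$. The one-step regret is $C$-Lipschitz in $y$. By Proposition 2, we can therefore ensure that $\pi_h(s)$ has one-step regret at most $19L\eta$, and that $\hat V_h(s)$ has error at most $\eta$.

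Let $V_{i,h}$ be agent $i$'s true value from date $h$, and $V^*_{i,h}$ her best-response value. Backward induction gives
$$|V_{i,h}-\hat V_{i,h}|\le\frac{\eta}{1-\gamma}+\gamma^{H-h},\qquad V^*_{i,h}\le\hat V_{i,h}+\frac{20L\eta}{1-\gamma}+\gamma^{H-h}.$$
Since $\gamma^H\le\eta$, the gap at date $0$ is at most $23L\eta/(1-\gamma)\le\epsilon$.

*(ii)* Use one force $w(s)$ for each state. In (5), take $V$ to be the value of the stationary profile $s\mapsto x(y(w(s)))$. This value can be estimated by rollouts. Changing the joint action law by at most $\alpha$ in TV at every state changes $V$ by at most $\alpha/(1-\gamma)$. So the coordinates of the combined map are still $C$-Lipschitz, and (a) holds with $k=CS\log S$.

For (b), consider a ball of radius $R$. For each point in it, round up to an integer the squared distance of each block $w(s)$ from the corresponding block of the centre. These $S$ integers sum to at most $R^2+S$, so they have at most $2^{R^2+2S}$ possible values. For each value, Lemma 1 and Proposition 1, applied state by state, allow at most $\exp(C(S\log S+R^2))$ sets $J(w)$.

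Propositions 3 and 2 now give, in time $N^cS^{CS}$, a stationary profile with one-step regret at most $19L\eta$ against its own values. It is a $19L\eta/(1-\gamma)$-MPE. ∎

**Proof of Corollary 1.** Partition $\mathcal S$ into at most $C$ Borel cells of diameter at most $\eta$, and choose a representative of each. Form a finite SG by calling the simulator at representatives and reporting the cell of the next state. Learn an $\epsilon/2$-MPE of this game by Theorem 1(ii), and extend it to be constant on cells.

On $[0,1]$-valued functions that are constant on cells, the evaluation operators of the two games differ by at most $L\eta$. So do their best-response operators. By contraction, the corresponding values differ by at most $L\eta/(1-\gamma)=\epsilon/25$. ∎

## C Proof of Theorem 2

Notation in this section is local, and distances are $\ell_1$ distances.

### C.1 A hidden path

Let $\ell$ be a multiple of $3$, and put $T=2^{\ell/3}$ and $n=2\ell+1$. Let $v_{-1}=v_0=0^\ell$, and let $v_1,\dots,v_T$ be uniformly random distinct nonzero $\ell$-bit labels. A *label query* at $v$ returns $t$ and the neighbouring labels if $v=v_t$ for some $t\ge0$. Otherwise it returns nothing.

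**Lemma B.** With at most $T/2$ label queries, $v_T$ is found with probability $o(1)$.

*Proof.* Count the output as one more query. Call a query lucky if it names a label not yet revealed. Until a lucky query occurs, each query reveals at most one new label, in order, so $v_T$ stays unrevealed. The unrevealed labels are uniform among the strings neither queried nor revealed. A lucky query therefore occurs with probability at most $(T/2+1)T/(2^\ell-2T)=o(1)$. ∎

View a vertex of $\{0,1\}^n$ as two $\ell$-bit registers and a phase bit, and start at the origin. In stage $t=0,\dots,T-1$, the phase is $t\bmod2$ and the register with that index holds $v_t$. Rewrite the other register from $v_{t-1}$ to $v_{t+1}$, flipping the differing bits from left to right. Then flip the phase.

This path is simple, because the phase and its register identify the stage. One label query determines the path edges at any vertex. Both ends of the last edge contain $v_T$.

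Place the cube in the hyperplane $x_0=1$ of $\mathbb R^{n+1}$. Prepend the ray $\{(x_0,0,\dots,0):x_0\le1\}$ as a first edge, and call the resulting directed path $\Gamma$. Write $\vec e$ for the unit direction of an edge $e$. Consecutive edges are orthogonal, and all other pairs are at distance at least $1$.

### C.2 A field that is stable only near the end

Put $d(x)=\mathrm{dist}(x,\Gamma)$ and $\rho=10^{-3}/(n+1)$. Let $A$ and $D$ be the averages over $x+[-\rho,\rho]^{n+1}$ of the functions
$$x_0+\sum_{j\ge1}|x_j|\qquad\text{and}\qquad\min(d(x),0.1),$$
respectively. Their partial derivatives are bounded by $1$ and are $O(n)$-Lipschitz.

Define four continuous functions, linear between the stated ranges:

- $\alpha(z)=1$ for $z\le1$, and $0$ for $z\ge2$;
- $\tau(z)=0$ for $z\le0$, $-2$ on $[1,2]$, and $2$ for $z\ge3$;
- $\omega(d)=1$ for $d\le0.1$, and $0$ for $d\ge0.2$;
- $h(d)=1$ for $d\le0.01$, and $-1$ for $d\ge0.02$.

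For $(x,z)\in[-1,2]^{n+1}\times[-1,4]$ set
$$f=-\alpha(z)A(x)-(1-\alpha(z))D(x),\qquad W=\sum_e\omega(\mathrm{dist}(x,e))\,\vec e,$$
$$p_j=\tau(z)W_j,\quad F_j=\partial_jf+p_j\quad(0\le j\le n),\qquad F_z=p_z=h(d(x)).$$
At most two edges contribute to $W$, and they are consecutive. Hence $\|p\|_\infty\le2$, $\|p\|_1\le5$, and $p$ is $O(1)$-Lipschitz.

These functions depend only on the edges within $0.3$ of $x$. Apart from the known ray, every such edge contains the vertex obtained by rounding $(x_1,\dots,x_n)$. One label query therefore evaluates them.

Call $(x,z)$ *stable* if, for all $0\le j\le n$,
$$F_j\ge\tfrac12\Rightarrow x_j\ge\tfrac32,\qquad F_j\le-\tfrac12\Rightarrow x_j\le-\tfrac12,\qquad F_z=1\Rightarrow z\ge3,\qquad F_z=-1\Rightarrow z\le0.$$

**Lemma C.** If $(x,z)$ is stable, then $x$ is within $0.1$ of the last edge.

*Proof.* Suppose not. Let $e$ be a nearest edge and write $F=(F_0,\dots,F_n)$. Note that stability excludes $F_j=-\mathrm{sign}(x_j)$ with $x_j\ne0$.

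*Case $d(x)\ge0.02$.* Then $z\le0$ and $F=-\nabla A$. Stability forces $x_0\le-1/2$, and $|x_j|\le\rho$ for $j\ge1$. So $x$ is within $0.001$ of the ray, a contradiction.

*Case $d(x)\le0.01$.* Then $z\ge3$ and $\langle F,\vec e\rangle\ge2-1$. Stability puts $x$ at least $1/2$ beyond the end of $e$, a contradiction.

*Case $0.01<d(x)<0.02$.* If $x_0\le-1/2$, only the ray is nearby. Some $j\ge1$ then has $|x_j|>\rho$ and $F_j=-\mathrm{sign}(x_j)$, which is excluded. So every coordinate of $x$ lies in $(-1/2,3/2)$, and
$$|F_j|<\tfrac12\qquad(0\le j\le n).\tag{12}$$
If $z\le1$, then $F_0=-1+\tau W_0\le-1$. If $1\le z\le2$, then $\langle F,\vec e\rangle\le1-2$. Both contradict (12). Hence $z\ge2$ and $F=-\nabla D+\tau W$.

Suppose that $e$ is the only edge within $0.1$ of $x$. Each endpoint of $e$ lies on another edge, so $x$ projects onto $e$ at least $0.08$ from its ends. On the averaging cube, $d$ is then the sum of the absolute offsets transverse to $e$. Thus $\langle F,\vec e\rangle=\tau$, and (12) gives $|\tau|<1/2$. Some transverse offset exceeds $\rho$. In that coordinate $|F_j|\ge1-|\tau|>1/2$, contradicting (12).

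Otherwise two consecutive edges are within $0.1$ of $x$. Centre the coordinates at their common vertex. Let $u$ and $v$ run along the incoming and outgoing directions, and let $x'$ be the remaining coordinates. Then $W_u=W_v=1$, and the other components of $W$ vanish. On the averaging cube,
$$d=\|x'\|_1+\lambda(u,v),\qquad\lambda(u,v)=\begin{cases}\min(-u,v)&\text{if }u<0<v,\\ \max(u,0)+\max(-v,0)&\text{otherwise.}\end{cases}$$
By (12), every $|x_j'|\le\rho$. So $\lambda>0.009$ at $x$, and $\lambda>0$ throughout the cube. The cube therefore lies within one of the two regions. Almost everywhere, $(\partial_u-\partial_v)\lambda$ equals $-1$ in the first region and is at least $1$ in the second. Hence $|F_u-F_v|\ge1$, contradicting (12). ∎

### C.3 Simulating the field by chains of agents

Let $M=Kn^4$ and $M'=KnM$, where $K$ is a large absolute integer. For each $j\in\{0,\dots,n\}$ take a chain of $3M$ agents with binary actions. Let $x_j(a)$ be $-1$ plus the number of ones in that chain divided by $M$. Define $z(a)$ in the same way from a chain of $5M'$ agents, dividing by $M'$. There are $O(n^5)$ agents in all.

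For a chain $j\in\{0,\dots,n,z\}$, let $E_t$ be the Hamming distance from its action string to $1^t0\cdots0$, and let $\Delta_j=\min_tE_t$. Modulo $2$, $E_t$ equals $t$ plus the number of ones. So all minimisers $t$ have the same parity, and we put $\sigma_j=(-1)^t$. Define
$$\Phi(a)=Mf(x(a),z(a))-2\sum_j\Delta_j,\qquad g(a)=\frac12\sum_jp_j(x(a),z(a))\,\sigma_j.$$
Then $|g|\le5/2$, and one agent changes $\Phi$ by at most $3$. Write $k(i)$ for the position of agent $i$ in her chain.

**Lemma D.** Give agent $i$ the payoff $\Phi+w_ig$, where $|w_i-(-1)^{k(i)}|\le0.01$. In any $2^{-16}$-NE of this game, the mean $(\bar x,\bar z)$ of $(x(a),z(a))$ is stable.

*Proof.* Consider the gain to the agent in position $k$ of chain $j$ when she switches from $0$ to $1$. The sign $\sigma_j$ flips exactly when $\Delta_j$ is unchanged. Up to an error of $0.05+O(1/K)$, her gain is therefore
$$F_j-p_j+\vartheta,\qquad\vartheta\in\{2,-2,p_j,-p_j\}.$$
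Here $\vartheta=2$ if $\Delta_j$ falls, $\vartheta=-2$ if it rises, and $\vartheta=p_j$ if $\sigma_j$ changes from $(-1)^{k-1}$ to $(-1)^k$.

The error $0.05$ comes from $w_i$. The remaining errors are $O(n/M)$ from the difference quotient of $f$ and $O(1/M)$ from the change in $p$. For the $z$-chain, the whole change in $Mf$ is an error of size $O(nM/M')$.

By independence, $(x(a),z(a))$ has expected distance $O(n/\sqrt M)$ from its mean. As $F_j$ is $O(n)$-Lipschitz, for large $K$ we obtain
$$\big|\,\mathbb E[\text{gain}]-F_j(\bar x,\bar z)-\mathbb E[\vartheta-p_j]\,\big|\le\tfrac18.\tag{13}$$

With this agent playing $0$, put $m_1=\min_{t<k}E_t$ and $m_2=\min_{t\ge k}E_t$, and note that $E_k=E_{k-1}+1$. Her switch replaces $(m_1,m_2)$ by $(m_1+1,m_2-1)$.

- Suppose $m_1=E_{k-1}$. Either $m_2\le m_1$ and $\Delta_j$ falls, or $m_2=E_k$ and a minimiser moves from $k-1$ to $k$. In both cases $\vartheta\ge p_j$.
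- Suppose $m_2=E_k$. Either $m_1\le m_2-2$ and $\Delta_j$ rises, or $m_1=E_{k-1}$ and a minimiser moves from $k-1$ to $k$. In both cases $\vartheta\le p_j$.

Now suppose $F_j(\bar x,\bar z)\ge1/2$, and put $\beta=2^{-14}$. We show by induction on $k$ that each agent in chain $j$ plays $0$ with probability at most $\beta$.

The equality $m_1=E_{k-1}$ fails only if some block ending at position $k-1$ has more zeros than ones. By the induction hypothesis, this has probability at most
$$\sum_{l\ge1}2^l\beta^{l/2}\le4\sqrt\beta=\tfrac1{32}.$$
Since $\vartheta-p_j\ge-4$ always, (13) shows that the expected gain is at least $\tfrac12-\tfrac18-\tfrac18=\tfrac14$. So the agent plays $0$ with probability at most $4\cdot2^{-16}=\beta$, completing the induction.

It follows that $\bar x_j\ge2-3\beta$, or $\bar z\ge4-5\beta$ if $j=z$.

If $F_j(\bar x,\bar z)\le-1/2$, run the induction from the other end of the chain. The equality $m_2=E_k$ fails only if some block starting at position $k+1$ has more ones than zeros. So every agent plays $1$ with probability at most $\beta$, and the mean coordinate is at most $-1+5\beta$. These conclusions imply stability. ∎

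### C.4 The stochastic game

Add an agent $0$ with binary action $a_0$. Use the three states of Sec. 3.1, and write $\phi_0(s,a_0)$ for the function in (2). Put $\zeta=\gamma/1200$ and define
$$\phi=\phi_0+\zeta\Phi,\qquad R_0=\phi_0,\qquad R_i=\phi_0+\zeta\big[\Phi(a)-\Phi(0,a_{-i})\big]+(-1)^{k(i)}a_0,$$
$$P(+|\circ,a)=1-P(-|\circ,a)=\frac12+\frac{(1-\gamma)\zeta}{\gamma}\,g(a)\ \in\ \big[\tfrac14,\tfrac34\big].$$
The states $\pm$ are absorbing. For every agent, including agent $0$, the difference $R_i-\phi$ depends on neither $a_i$ nor $s$.

Extend these functions multilinearly to actions in $[0,1]$. The simulator draws independent bits with the given means and uses the binary game. This is a state-transitive c-SPG with rewards in $[-3,3]$. A common affine rescaling puts the rewards in $[0,1]$, gives $L=1$, and divides the accuracy below by $6$. Agents with reward $\phi_0$ whose actions affect nothing can be added to reach any $N$.

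Take a Markov $\epsilon$-NE of the unscaled game with $\epsilon=2^{-16}(1-\gamma)\zeta$. Let $V_i(\pm)$ be its values from date $1$, and put $e_\pm=-V_0(\pm)\ge0$. These are the discounted frequencies with which agent $0$ plays $0$ at $+$ and $1$ at $-$. She can secure payoff $0$, so $e_++e_-\le4\epsilon/\gamma$.

For a chain agent, $w_i=V_i(+)-V_i(-)$ therefore satisfies
$$|w_i-(-1)^{k(i)}|\le2(e_++e_-)+6\zeta\le0.01.$$
Up to terms independent of her action, her payoff at date $0$ from $\circ$ is $(1-\gamma)\zeta(\Phi+w_ig)$. Considering deviations at date $0$ only, the initial actions form a $2^{-16}$-NE of the game in Lemma D.

By Lemmas D and C, their mean $\bar x$ is within $0.1$ of the last edge. Rounding it reveals $v_T$.

One simulator call can be answered with at most $N+1$ label queries. By Lemma B, for large $\ell$, success with probability $2/3$ requires more than $2^{\ell/3}/(2N+2)$ calls. Choosing $\ell=\Theta(N^{1/5})$ proves the theorem. ∎
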